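# The Sharp Constant in the Sample Complexity of Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Ji and Liang showed that their optimizers MRBO and VRBO find an $\epsilon$-stationary point of a nonconvex-strongly-convex bilevel problem with $\widetilde O(\epsilon^{-1.5})$ samples. We prove a lower bound that identifies the best possible leading constant. Let $\Delta$ be the initial gap, and let $\Gamma$ be an explicit combination of the gradient noise at the two levels. Any randomized algorithm whose budget falls a fixed fraction short of
$$\tfrac{3\sqrt3}{2}\,\Delta\,\Gamma\,\epsilon^{-1.5}$$
samples fails with probability close to one, even if it sees full Hessians at many points per sample. A retuned MRBO attains this constant. The two bounds meet when the noise parameters of the two levels are proportional, the noise in the implicit part of the hypergradient tends to zero, and the remaining regularity constants are large. In the hard instance, the inner problem measures the accuracy of the algorithm without revealing its error, and the outer problem adjusts its slope accordingly.

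## 1 Introduction

Stochastic bilevel optimization is the problem
$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$
where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$. We take $g$ to be $\mu$-strongly convex in $y$ and allow $\Phi$ to be nonconvex. The goal is a point with $\|\nabla\Phi(x)\|^2\le\epsilon$.

Yang, Ji and Liang [1] reduced the cost of this task from $\widetilde O(\epsilon^{-2})$ [3] to $\widetilde O(\epsilon^{-1.5})$ in two ways: by single-loop recursive momentum (MRBO), and by double-loop variance reduction (VRBO). Later algorithms removed the logarithms [5, 6]. The exponent agrees with the single-level lower bound of Arjevani et al. [7].

Bounds on the order cannot distinguish these methods. They also leave open whether a different design could save most of the samples. This leads to the first question.

- What is the smallest constant that any algorithm can achieve in front of $\epsilon^{-1.5}$?

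The experiments in [1] favor VRBO in running time, and its authors ask when a double loop has an advantage. For sample complexity, this leads to the second question.

- Can a double loop, or any other device, beat the recursion of MRBO by a constant factor in the worst case?

### 1.1 Main Contributions

Let $\sigma_f,\sigma_g$ bound the noise in $\nabla_xF$ and $\nabla_yG$, and let $\ell_f,\ell_g$ bound how fast this noise changes. Let $L'$ be the sensitivity of the hypergradient to an error in $y$. Define
$$\Gamma=\Big(\sqrt{\sigma_f\ell_f}+\frac{L'}{\mu}\sqrt{\sigma_g\ell_g}\Big)^2.\tag{2}$$
Let $\sigma_0$ bound the noise in the other ingredients of the hypergradient. Section 3.1 gives precise definitions.

Our main result is a **lower bound with the exact constant** $3\sqrt3/2$ (Theorem 2). It concerns the usual stationarity criterion and puts no condition on the iterates, their function values or the output. The hard instances satisfy the sample-wise assumptions of [1]. To our knowledge, no earlier lower bound for finding stationary points of stochastic nonconvex problems has a constant that is sharp against all algorithms.

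We also show that **MRBO with constant coefficients attains this constant** as $\sigma_0\to0$ (Theorem 1). In the regime where the bounds meet, the answer to the second question is therefore no. Section 3.3 describes this regime and the gaps outside it.

**Table 1.** Samples needed for an $\epsilon$-stationary point. The slack $\eta>0$ is arbitrary.

| Result | Kind | Bound |
|---|---|---|
| MRBO, VRBO [1]; SUSTAIN [4] | upper | $\widetilde O(\epsilon^{-1.5})$ |
| [5, 6] | upper | $O(\epsilon^{-1.5})$ |
| [7], single level, mean-square smooth | lower | $\Omega(\epsilon^{-1.5})$ |
| Theorem 1 | upper | $(1+\eta)\frac{3\sqrt3}{2}\Delta(\sqrt\Gamma+C\sqrt{\sigma_0})^2\epsilon^{-1.5}$ |
| Theorem 2 | lower | $(1-\eta)\frac{3\sqrt3}{2}\Delta\Gamma\epsilon^{-1.5}$ |

### 1.2 Related Works

**Lower bounds for stationary points.** The closest work is [7], which determines the single-level complexity up to unspecified numerical factors. We borrow hidden directions and soft projections from [7, 8, 9]. We also borrow from [7] a smooth gate that confines the noise to the most advanced link of a chain. Matching orders for second-order stationarity with sample reuse are studied in [15].

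**Bilevel lower bounds.** Existing results concern the number of summands [10], the condition number [12], and the accuracy exponent for first-order oracles [11, 13, 14]. Like [11, 14], we pass a hard-to-observe term through a scalar inner variable. Here that term is a test of the algorithm's accuracy.

**Recursive momentum and exact constants.** The recursion in MRBO comes from [16, 17]. Our upper bound uses shrinking Hessian batches as in [3] and the descent inequality in the form used in [18]. Tight analyses are known for particular nonconvex methods [19, 20]. Recursive momentum is also known to be asymptotically efficient for strongly convex problems [21]. Using Gaussian priors to obtain exact minimax constants is classical [22].

## 2 An Algorithm and a Hard Instance

Write $z=(x,y)$ and
$$\widetilde\nabla\Phi(z)=\nabla_xf(z)-\nabla_x\nabla_yg(z)[\nabla_y^2g(z)]^{-1}\nabla_yf(z).$$
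Under Assumptions 1 and 2 below, $\nabla\Phi(x)=\widetilde\nabla\Phi(x,y^*(x))$, and $\nabla\Phi$ is Lipschitz with a constant $L_\Phi$ depending only on $\mu$ and the regularity bound $L$ [2, Lemmas 2.1–2.2].

### 2.1 MRBO with Constant Coefficients

A *sample* is a pair $(\xi,\zeta)$. Inside a batch $\mathcal B$ of $S\ge4Q^2$ samples, choose disjoint groups $\mathcal B_F,\mathcal B_G$ of size $\lfloor S/4\rfloor$ and $\mathcal B_j$ of size $\lfloor S/(4j^2)\rfloor$, for $1\le j\le Q$. Define
$$H^f=\nabla_xF(z;\mathcal B),\qquad H^g=\nabla_yG(z;\mathcal B),$$
$$H^h=-\frac1{2L}\nabla_x\nabla_yG(z;\mathcal B_G)\sum_{q=0}^Q\prod_{j=1}^q\Big(I-\frac{\nabla_y^2G(z;\mathcal B_j)}{2L}\Big)\nabla_yF(z;\mathcal B_F).$$

**Algorithm 1.** The inputs are a budget $N$ and constants $\gamma_0,a_f,a_g,a_h>0$. The index $i$ ranges over $\{f,g,h\}$.

1. Set $\omega=N^{-1/3}$, $S=\lceil N^{1/6}\rceil$, $K=\lfloor N/S\rfloor$, $Q=\lceil\log^2N\rceil$, $\gamma=\gamma_0S\omega$ and $\beta_i=a_iS\omega^2$.
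2. Set $x_0=0$. Obtain $y_0$ by $Q$ stochastic gradient steps on $g(0,\cdot)$ from $0$, with stepsize $1/L$ and batch size $\lceil\omega^{-2}\rceil$. Let $u_0^i$ be the average of $H^i(z_0;\mathcal B)$ over $\lceil\omega^{-2}/S\rceil$ fresh batches.
3. For $k=0,\dots,K-1$, put $v_k=u_k^f+u_k^h$, $x_{k+1}=x_k-\gamma v_k$ and $y_{k+1}=y_k-u_k^g/L$. Then draw a fresh batch and set
$$u^i_{k+1}=H^i(z_{k+1};\mathcal B)+(1-\beta_i)\big(u_k^i-H^i(z_k;\mathcal B)\big).$$
4. Output $\hat x$, chosen uniformly from $x_0,\dots,x_{K-1}$.

This is the recursion of MRBO, with separate coefficients for the two parts of the hypergradient. It uses $(1+o(1))N$ samples.

### 2.2 The Hard Instance

We begin with informal motivation, in units where the target gradient norm is 1. A method that spends $1/\rho^2$ samples per unit distance knows the gradient up to an error $\rho$. It can then descend with slope $\sqrt{1-\rho^2}$, so its descent per sample is $\rho^2\sqrt{1-\rho^2}\le2/(3\sqrt3)$.

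The maximizing slope is $1/\sqrt3$, but a valley with this slope is not a hard instance. An algorithm could stop, average its samples and return a point with gradient norm near $1/\sqrt3$. The instance must therefore offer a steeper path to a more accurate algorithm, and only to it.

We use a tree of paths. Each node grades a guess $w$ of some unknown vectors, and a better grade opens a steeper branch. The grading is done inside $G$, where a vanishing amount of Jacobian noise hides the direction of the error.

**Smooth pieces.** Fix $\eta\in(0,0.1)$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\mathrm{hat}\ge0$ be smooth, vanish outside $(-1,1)$, and satisfy $\sum_{l\in\mathbb Z}\mathrm{hat}(h-l)^2=1$ for all $h$. Define
$$V_b(x)=\int_0^{\|x\|}\phi\Big(\frac{2s}b-1\Big)ds,\qquad \Pi_b(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\Big[1-\phi\Big(\frac{s-b}{\eta b}\Big)\Big]ds,$$
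$$W_{a,b}(u)=\int_0^u\Big[6\phi\Big(\frac sb-2\Big)-3\phi\Big(\frac{|s|}a-1\Big)\Big]ds,\qquad P_a(u)=\int_{-\infty}^u3\phi\Big(3-\frac{|s|}a\Big)ds.$$
The map $\Pi_b$ is 1-Lipschitz, is the identity on the ball of radius $b$, and takes values of norm at most $(1+\eta)b$. In every dimension, $\|D^k\Pi_b\|\le C_\eta b^{1-k}$ for $k=2,3$.

For $a\le b$, we have $W_{a,b}=0$ on $[-a,a]$, $W_{a,b}\ge-9b$ and $0\le P_a\le18a$. Moreover, for $\chi\ge0$,
$$W_{a,b}'(u)-\chi P_a'(u)\le-\tfrac32\quad\text{if } u\le2b\text{ and either }\chi\ge\tfrac12\text{ or }|u|\ge2a.\tag{3}$$

**Noise profile.** Lemma 1 provides $\delta>0$, an integer $J$, and a smooth $c\ge0$ supported in $(0,J)$ with the following properties. Writing $c_k=\min_{[k,k+1]}c$, for all real $t$,
$$\sum_{j\in\mathbb Z}c(t-j)^2\le1,\quad \sum_{j\in\mathbb Z}c'(t-j)^2\le\delta^2,\quad \tfrac12\le\sum_{k\ge0}c_k^2\le1,\quad H:=\sum_{k\ge0}\frac{c_k^2}{\delta(k+1)}\ge1-\eta.\tag{4}$$

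**Constants.** Choose $B$, $R$ and an integer $m$ large, and then choose $\tau$ large. Put
$$D=\tfrac{2}{3\sqrt3}(1+5\eta)\tau,\qquad T=\lceil m(D+1)/\delta\rceil.$$
Then choose $r>0$ small and $C_1$ large. All these constants depend only on $\eta$. Given a gap $\Delta_0$, finally take a small scale $\omega$ and a large dimension $d$, and put
$$M=\Big\lfloor\frac{\Delta_0}{(1+2\eta)D\omega}\Big\rfloor,\qquad n_0=\lfloor\tau/\omega^2\rfloor.$$

**Variables.** The nodes $\nu$ of the tree are the words over $\{0,\dots,m\}$ of length $|\nu|<T$. We write $j\preceq\nu$ if $j$ is a prefix of $\nu$. There are $M$ stages, each with its own *hidden scalars*:

- clock keys $k_1,\dots,k_T$;
- grade keys $k_{\nu,1},\dots,k_{\nu,m}$ and a position $p_\nu$ for each node;
- one switch $s$.

Each hidden scalar $u$ is read from its own block $x_u\in\mathbb R^d$ as $u=\langle o_u,\Pi_{1/\omega}(x_u)\rangle$, where $o_u$ is a unit vector. The outer variable $x$ consists of these blocks and of $w=(w_\nu)_\nu$, with $w_\nu\in\mathbb R^d$. All stages share $w$. Put $\bar w=\Pi_B(w)$ and $\vartheta=\bar w/r$.

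**One stage.** Omitting the stage index, define
$$\lambda=\sum_{l=1}^T\phi\Big(\frac{k_l}r-1\Big),\quad t=\sum_{n=0}^{T-1}\phi(\lambda-n),\quad h_\nu=\sum_{l=1}^m\phi\Big(\frac{k_{\nu,l}}r-1\Big),\quad a_\nu=\frac{2(h_\nu+1)}{\sqrt3\,m}.$$
Here $t$ is the progress down the tree, $h_\nu$ is a grade and $a_\nu$ is a slope. Set $A_\emptyset=1$ and $A_{\nu l}=A_\nu\,\mathrm{hat}(h_\nu-l)$. The weights $A^2$ of the children of a node sum to the weight of that node. Define
$$X_\nu=A_\nu\,c(t-|\nu|),\qquad U=\delta\sum_\nu A_\nu^2\,a_\nu\,\phi(\lambda-|\nu|),$$
$$\psi=-\Pi_{D+1}(U)+3\sum_\nu V_r(p_\nu-X_\nu)+\sum_{\text{keys }k}W_{\omega,r}(k)+W_{1,B}(s)-\phi(U-D)P_1(s).$$

**Linking the stages.** Put $s_0=3B$ and $\mathrm{thr}(u)=\int_{-\infty}^u\phi(s/r-1)ds$. For $1\le i\le M$, define
$$\mathrm{gate}_i=\phi\Big(\frac{s_{i-1}}B-1\Big)\,\phi\Big(1-\sum_{i'\ge i}\phi\Big(\frac{2s_{i'}}B-1\Big)^2\Big),\qquad \alpha^i=\mathrm{gate}_i\cdot\Pi_1\big((\mathrm{thr}(p^i_\nu))_\nu\big).$$
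At any point, at most one gate is nonzero.

**Unknown vectors and noise.** Each pair $(i,\nu)$ has a vector $\theta^i_\nu\in\mathbb R^d$. We call $\theta$ *admissible* if $\big|\|\theta^i_\nu\|^2-R^2\big|\le1/(2m)$ for all $i,\nu$.

A sample contains vectors $\mathsf n^{f,i}_\nu,\mathsf n^{g,i}_\nu,\mathsf n^{0,i}_\nu$. Each is an $N(0,I/d)$ vector, replaced by $0$ if its norm exceeds 2. They are independent unless stated otherwise. We use weights $\bar\sigma_f\ge0$ and $\bar\sigma_g>0$ in one of two versions.

- *Shared version:* $\bar\sigma_f+\bar\sigma_g=1$, $(q_f,q_g)=(\bar\sigma_f,\bar\sigma_g)$, and $\mathsf n^f=\mathsf n^g$.
- *Independent version:* $\bar\sigma_f^2+\bar\sigma_g^2=1$ and $(q_f,q_g)=(\bar\sigma_f^2,\bar\sigma_g^2)$.

Let $\xi=\mathsf n^f$ and $\zeta=(\mathsf n^g,\mathsf n^0)$. Define
$$Y^f_\nu=\sum_i\alpha^i_\nu\big(q_f\omega\theta^i_\nu+\bar\sigma_f\mathsf n^{f,i}_\nu\big),\qquad \hat\theta^i_\nu=\theta^i_\nu+\frac{R\sqrt\tau}{\omega}\,\mathsf n^{0,i}_\nu,$$
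and define $Y^g$ like $Y^f$.

**Tests.** In each stage, the error and the score of a node are
$$\rho_\nu^2=\sum_{j\preceq\nu}c_{|\nu|-|j|}^2\|\vartheta_j-\theta_j\|^2,\qquad e_\nu=m\big(1-\tfrac34\rho_\nu^2\big).$$
The sampled score $\hat e_\nu$ is obtained by replacing $\|\vartheta_j-\theta_j\|^2$ with $\|\vartheta_j\|^2-2\langle\vartheta_j,\hat\theta_j\rangle+R^2$. Each key receives a weight:
$$\hat\chi_{k_{\nu,l}}=\phi(\hat e_\nu-l+2),\qquad \hat\chi_{k_l}=\sum_{|\nu|\ge l-1}\phi(\hat e_\nu+2).$$
Put $\chi_k=\mathbb E\hat\chi_k$ and
$$\hat\Xi=\omega\sum_i\mathrm{gate}_i\sum_{\text{keys }k\text{ of stage }i}\hat\chi_k\,P_\omega(k).$$

**The bilevel problem.** The inner variable $y$ consists of one scalar and one block in $\mathbb R^d$ per node. With $\mathrm{Wall}=C_1\sum_uV_{1/\omega}(x_u)+C_1\sum_\nu V_{4Rr}(w_\nu)$, define
$$\begin{aligned}G&=\tfrac12\|y\|^2-\big\langle\Pi_B(y),(\hat\Xi,Y^g)\big\rangle,\\ F&=\omega\Big(\sum_i\psi_i+\frac r2\sum_{i,\nu}\alpha^i_\nu\|\vartheta_\nu\|^2+\mathrm{Wall}\Big)-\langle\bar w,Y^f\rangle-\big\langle(1,\bar w),\Pi_B(y)\big\rangle.\end{aligned}\tag{5}$$

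## 3 Main Results

### 3.1 Technical Assumptions and Definitions

Samples are i.i.d. The two components of one sample may be dependent.

**Assumption 1.** Every $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex. Also $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le L$.

**Assumption 2.** For every sample, $F$, $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are $L$-Lipschitz in $z$. The variance of $\nabla G$ is at most $L^2$ everywhere.

Apart from the initial conditions, these are the assumptions of [1], with their constants merged into $L$. We next name the quantities that govern the leading term. Let $\kappa=\sup_z\|\nabla_x\nabla_yg(z)\|/\mu$, which is a Lipschitz constant of $y^*$.

**Definition 1.** Let $n(z)$ be a random vector field minus its mean. The field has *type* $(\sigma,\ell)$ if there are $\ell^x,\ell^y\ge0$ with $\ell^x+\kappa\ell^y\le\ell$ such that, for all arguments,
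$$\|n(x,y^*(x))\|_{L^2}\le\sigma,\qquad\|n(z)-n(z')\|_{L^2}\le\ell^x\|x-x'\|+\ell^y\|y-y'\|.$$

**Assumption 3.**

- (a) $\|\widetilde\nabla\Phi(x,y)-\nabla\Phi(x)\|\le L'\|y-y^*(x)\|$.
- (b) $\nabla_xF$ has type $(\sigma_f,\ell_f)$, and $\nabla_yG$ has type $(\sigma_g,\ell_g)$.
- (c) At $y=y^*(x)$ and for every unit vector $v$, each of $\nabla_yF$, $\nabla_x\nabla_yG\,v$ and $\nabla_y^2G\,v$ has variance at most $\sigma_0^2$.

Assumptions 1 and 2 imply Assumption 3 for some finite values of its parameters.

**Definition 2.** An *algorithm* works in rounds, as in the batch model of [7]. In each round it chooses at most $k_{\max}$ points, using its past observations and its own randomness. A fresh sample is then drawn. The algorithm sees the values and gradients of $F$ and $G$, and the matrices $\nabla_x\nabla_yG$ and $\nabla_y^2G$, at the chosen points. At the end it outputs any point $\hat x$. The bound $k_{\max}$ may depend on $\epsilon$ but not on the dimension.

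MRBO, VRBO and Algorithm 1 fit this model with $k_{\max}=2$.

### 3.2 Convergence Analysis of MRBO

The first proposition shows that the implicit part of the hypergradient costs no logarithmic factor.

**Proposition 1.** Under Assumptions 1–3, there is $C=C(\mu,L)$ such that $H^h$ has type $(\sigma_h/\sqrt S,\ell_h/\sqrt S)$, where $\sigma_h=C\sigma_0$ and $\ell_h=C$. Its noise is bounded and Lipschitz in $L^2$ with constant $C/\sqrt S$. Moreover,
$$\|\nabla_xf+\mathbb EH^h-\widetilde\nabla\Phi\|\le C\big(1-\mu/(2L)\big)^Q.$$

For a random sequence, write $[b]=(\frac1K\sum_{k<K}\mathbb E\|b_k\|^2)^{1/2}$. Let $e^i_k=u_k^i-\mathbb E_{\mathcal B}H^i(z_k;\mathcal B)$. The next proposition bounds these errors without losing a constant factor.

**Proposition 2.** As $N\to\infty$, uniformly over problems satisfying Assumptions 1–3,
$$[e^i]^2\le\frac{\gamma_0^2\ell_i^2}{2a_i}[v]^2+\frac{a_i\sigma_i^2}{2}\omega^2+o([v]^2+\omega^2),\qquad [y-y^*(x)]\le\frac{[e^g]}\mu+o([v]+\omega).$$

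Optimizing the coefficients gives the upper bound.

**Theorem 1.** Fix the parameters of Assumptions 1–3 and $\eta>0$. For all small $\epsilon$, Algorithm 1 with suitable inputs guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ using at most
$$(1+\eta)\tfrac{3\sqrt3}2\,\Delta\big(\sqrt\Gamma+C\sqrt{\sigma_0}\big)^2\epsilon^{-1.5}$$
samples, where $C=C(\mu,L)$.

### 3.3 Lower Bound for All Algorithms

We need three properties of the instance (5). In each, $\omega$ is sufficiently small and $d$ is then sufficiently large. The first says that the instance is regular and uses almost exactly its noise budget.

**Proposition 3.** Let $\theta$ be admissible and put $\Theta=1+3\eta$. Then (5) satisfies Assumptions 1–3 with
$$\Delta=\Delta_0,\quad\mu=1/\Theta,\quad L'=\Theta,\quad\sigma_f=\ell_f=\Theta\bar\sigma_f,\quad\sigma_g=\ell_g=\Theta\bar\sigma_g,\quad\sigma_0=O(\omega),$$
and with $L$ depending only on $\eta$.

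The second excludes all near-stationary points, including saddles between branches, until the last switch is on.

**Proposition 4.** If $\theta$ is admissible and $s_M(x)\le2B$, then $\|\nabla\Phi(x)\|>(1-\eta)\omega$.

The third says that each stage costs $n_0$ samples.

**Proposition 5.** For every algorithm that uses at most $Mn_0$ samples, there are unit vectors $(o_u)$ and an admissible $\theta$ such that $s_M(\hat x)\le2B$ with probability at least $1-\eta$.

Rescaling the instance gives our main result.

**Theorem 2.** Let $\Delta,\mu,L',\sigma_g,\ell_g>0$ and $\sigma_f,\ell_f\ge0$ satisfy $\sigma_f\ell_g=\sigma_g\ell_f$. For every $\eta\in(0,1)$ there is $L_0$ such that the following holds for all $L\ge L_0$, all $\sigma_0>0$ and all sufficiently small $\epsilon$. If an algorithm uses at most
$$(1-\eta)\tfrac{3\sqrt3}2\,\Delta\,\Gamma\,\epsilon^{-1.5}$$
samples, then on some problem satisfying Assumptions 1–3,
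$$\mathbb P\big(\|\nabla\Phi(\hat x)\|^2>\epsilon\big)\ge1-\eta.$$
If $\xi$ and $\zeta$ are required to be independent, the same holds with $\Gamma$ replaced by $\Gamma_{\rm ind}=\sigma_f\ell_f+(L'/\mu)^2\sigma_g\ell_g$.

The proportionality condition holds when the same noise bounds are used at both levels. It also holds when $\sigma_f=\ell_f=0$. In that case $\Gamma_{\rm ind}=\Gamma$, and the hard outer function is deterministic.

**Corollary 1.** Let $N^*(\epsilon)$ be the fewest samples with which some algorithm guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ under Assumptions 1–3. For the parameters in Theorem 2,
$$\lim_{L\to\infty}\ \lim_{\sigma_0\downarrow0}\ \limsup_{\epsilon\to0}\ \epsilon^{1.5}N^*(\epsilon)=\tfrac{3\sqrt3}2\,\Delta\,\Gamma,$$
and the same holds with $\liminf$ in place of $\limsup$.

In the same limit, independent samples leave a gap of at most a factor 2, because $\Gamma_{\rm ind}\ge\Gamma/2$. Without proportionality, the gap is at most a factor 4. To see this, shrink the type that contributes less to (2) until the two types are proportional. We do not determine the constant for fixed $L$ and fixed $\sigma_0>0$.

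## 4 Conclusion

We have shown that $3\sqrt3/2$ is the best constant that any algorithm can achieve in the bound of Theorem 1, and that the recursion of MRBO attains it. The lower bound comes from an instance whose slope responds to the accuracy of the algorithm.

The exact constant remains open for fixed regularity bounds, for comparable independent noise at both levels, and for algorithms that revisit stored samples. Our tests rely on Jacobian noise, so the proof also leaves open the single-level problem with one mean-square smoothness constant.

# Supplementary Materials

## A Proof of Theorem 1

In this appendix, constants and $o(\cdot)$ terms depend only on the parameters of Assumptions 1–3 and on $\gamma_0,a_f,a_g,a_h$.

### A.1 Proofs of the Supporting Propositions

**Proof of Proposition 1.** Put $\varrho=1-\mu/(2L)$. All factors in $H^h$ are bounded and Lipschitz, and each Neumann factor has norm at most $\varrho$. The groups are independent, so $\mathbb EH^h$ is the truncated Neumann series. Its tail has norm at most $C\varrho^Q$.

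Replace one sample of $\mathcal B_j$ by an independent copy. Only the terms with $q\ge j$ change. As a function of $z$, the change is bounded and Lipschitz with constant
$$\frac{C}{|\mathcal B_j|}\sum_{q\ge j}(q+2)\varrho^q\le\frac{C'j\varrho^j}{|\mathcal B_j|}.$$
In each term, the difference of the two sampled Hessians acts on a vector independent of both. Hence at $y=y^*(x)$ the change has $L^2$ norm at most $C\sigma_0\varrho^j/|\mathcal B_j|$. For a sample of $\mathcal B_F$ or $\mathcal B_G$, the corresponding bounds are $C/S$ and $C\sigma_0/S$.

The Efron–Stein inequality bounds the variance of a function of independent samples by half the sum of the mean squared changes under such replacements. Apply it to $H^h(z)$ and to $H^h(z)-H^h(z')$. Since $|\mathcal B_j|\ge S/(8j^2)$, we have $\sum_jj^2\varrho^{2j}/|\mathcal B_j|\le C/S$. Together with $\kappa\le L/\mu$, this proves the claims. ∎

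**Proof of Proposition 2.** Write $\dot x_k=x_{k+1}-x_k$, and use the same notation for other sequences. Put $d_k=y_k-y^*(x_k)$. All these variables are square integrable, by induction on $k$.

The map $y\mapsto y-\nabla_yg(x,y)/L$ contracts by the factor $1-\mu/L$. Step 2 of the algorithm therefore makes $d_0$, $e^i_0$ and $\dot y_0$ of order $O(\omega)$ in $L^2$.

Fix $i$ and omit it from the notation. Let $n(\cdot)$ be the noise of $H^i$ on the batch drawn in step $k$. Its $L^2$ norm is at most $C/\sqrt S$ everywhere. Its moduli are $\ell^x/\sqrt S$ and $\ell^y/\sqrt S$, where $\ell^x+\kappa\ell^y\le\ell$ and we may take $\ell^y\le C$. The error satisfies
$$e_{k+1}=(1-\beta)e_k+n(z_{k+1})-(1-\beta)n(z_k).\tag{6}$$
The new noise is conditionally centered. We apply to it the identity
$$\|a-(1-\beta)b\|^2=(1-\beta)\|a-b\|^2+\beta\|a\|^2-\beta(1-\beta)\|b\|^2$$
and sum over $k$. The variance terms telescope, leaving the coefficient $\beta^2$. The boundary terms are $O(\omega^2)$. This gives
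$$\beta(2-\beta)S[e]^2\le\big(\ell^x[\dot x]+\ell^y[\dot y]\big)^2+\beta^2\big(\sigma+C[d]\big)^2+\frac{CS\omega^2}K.\tag{7}$$

The contraction also gives
$$\|d_{k+1}\|\le(1-\tfrac\mu L)\|d_k\|+\tfrac1L\|e^g_k\|+\kappa\|\dot x_k\|,$$
$$\|\dot y_{k+1}\|\le(1-\tfrac\mu L)\|\dot y_k\|+\tfrac{\mu\kappa}L\|\dot x_k\|+\tfrac1L\|\dot e^g_k\|.$$
Put $Z=\omega+[v]+[e^g]$. Note that $[\dot x]=\gamma[v]$ and $\gamma\to0$. Minkowski's inequality yields
$$[d]\le\frac{[e^g]}\mu+o(Z),\qquad[\dot y]\le\kappa\gamma[v]+\frac{[\dot e^g]}\mu+\frac{C\omega}{\sqrt K}.$$
By (6),
$$[\dot e^g]\le CS^{-1/2}\big([\dot x]+[\dot y]+\beta_g\big)+\beta_g[e^g].$$
Now $S\to\infty$, $\beta_g=O(\gamma\omega)$ and $K^{-1/2}=o(\gamma)$. Hence $[\dot y]\le\gamma(\kappa[v]+o(Z))$.

Substituting into (7) gives the first claim with remainder $o(Z^2)$. The case $i=g$ then shows that $Z=O([v]+\omega)$, which proves both claims. ∎

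### A.2 Main Proof of Theorem 1

After an arbitrarily small increase, we may assume that all $\sigma_i$ and $\ell_i$ are positive. Put $\Gamma_1=(\sqrt\Gamma+\sqrt{\sigma_h\ell_h})^2$. For $\eta'>0$, choose
$$\gamma_0=(4\Delta/\Gamma_1^2)^{1/3},\qquad b=(1+\eta')\gamma_0\Gamma_1/2,\qquad a_i=\gamma_0b\,\ell_i/\sigma_i.$$
Assumption 3(a) and Proposition 1 give
$$[v-\nabla\Phi]\le[e^f]+[e^h]+L'[d]+o(\omega).$$
By Proposition 2,
$$[v-\nabla\Phi]^2\le\frac{\gamma_0\Gamma_1}2\Big(\frac{[v]^2}b+b\omega^2\Big)+o([v]^2+\omega^2).$$
Smoothness of $\Phi$ gives
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac\gamma2\Big(\|\nabla\Phi(x_k)\|^2+(1-L_\Phi\gamma)\|v_k\|^2-\|v_k-\nabla\Phi(x_k)\|^2\Big).$$
Sum over $k$ and use $\gamma K\sim\gamma_0\omega^{-2}$. The total coefficient of $[v]^2$ is $-1+(1+\eta')^{-1}+o(1)$, which is eventually negative. Therefore
$$[\nabla\Phi]^2\le\Big(\frac{2\Delta}{\gamma_0}+(1+\eta')\frac{\gamma_0^2\Gamma_1^2}4+o(1)\Big)\omega^2\le\big(3+\eta'+o(1)\big)\Big(\frac{\Delta\Gamma_1}{2N}\Big)^{2/3}.$$
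Solving for $N$ and taking $\eta'$ small proves the theorem. ∎

## B Proof of Theorem 2

In this appendix, $C$ denotes constants that depend only on $\eta$.

### B.1 Proofs of Supporting Lemmas

**Lemma 1.** A profile satisfying (4) exists.

*Proof.* The function $\varphi_0(u)=2ue^{-u}$ satisfies
$$\int_0^\infty\varphi_0^2=\int_0^\infty\varphi_0'^2=\int_0^\infty\varphi_0^2/u=1.$$
It is the classical extremizer of the Coulomb uncertainty inequality $\int\varphi^2/u\le\|\varphi\|_2\|\varphi'\|_2$.

Because $\varphi_0(u)\le2u$, smooth cutoffs near $0$ and $\infty$ change these three integrals arbitrarily little. Multiplying by a constant slightly below 1 then gives $0\le\varphi\in C_c^\infty(0,\infty)$ with all three integrals in $(1-\eta,1)$.

Put $c(u)=\sqrt\delta\,\varphi(\delta u)$. The sums in (4), with the second divided by $\delta^2$, are Riemann sums for these integrals. They converge uniformly in $t$ as $\delta\to0$. ∎

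**Lemma 2.** Let $\theta$ be admissible, let $x$ be fixed, and let $\omega^2d$ be large. Then:

- (a) $\mathbb P(|\hat e_\nu-e_\nu|\ge1)\le C/(\omega^2d)$, with or without truncation of the noise.
- (b) If $e_\nu\ge l$, then $\mathbb E\phi(\hat e_\nu-l+2)\ge\frac12$.
- (c) $\|\nabla_{\bar w}\chi_k\|\le C$ for every key $k$.

*Proof.* We have
$$\hat e_\nu-e_\nu=\frac{3m}4\sum_{j\preceq\nu}c^2_{|\nu|-|j|}\Big(\|\theta_j\|^2-R^2+\frac{2R\sqrt\tau}\omega\langle\vartheta_j,\mathsf n_j^0\rangle\Big).$$
The deterministic part has magnitude at most $3/8$. Also $\|\vartheta\|\le C$, and $\mathbb E\langle v,\mathsf n^0_j\rangle^2\le\|v\|^2/d$ for every fixed $v$. Chebyshev's inequality gives (a), and (b) follows.

The derivative of $\hat e_\nu$ in any fixed unit direction has $L^1$ norm at most $C+C/(\omega\sqrt d)$. This gives (c). ∎

We next define a **deterministic schedule** that declares each hidden scalar of a stage *open* or *closed* in rounds $n=0,\dots,n_0-1$. Let $\mathsf t_\nu\le\infty$ be the first round in which $p_\nu$ is open, and put
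$$\mathsf v_\nu(n)=\frac1{2R^{-2}+\omega^2(n-\mathsf t_\nu)_+},\qquad \bar e_\nu(n)=m\Big(1-\frac34\sum_{j\preceq\nu}c^2_{|\nu|-|j|}\mathsf v_j(n)\Big).$$
These quantities depend only on openings before round $n$. In round $n$:

- the grade key $k_{\nu,l}$ is open if $\bar e_\nu(n)\ge l-4$;
- the clock key $k_l$ is open if $\bar e_\nu(n)\ge-4$ for some node with $|\nu|\ge l-1$;
- the position $p_\nu$ is open if $k_{|\nu|+1}$ is open and $k_{j,l}$ is open for every prefix $jl\preceq\nu$ with $l\ge1$;
- all other scalars, including the switch, are closed.

An open scalar stays open. The open clock keys form an initial segment, as do the open grade keys of each node. A position opens no earlier than its parent.

The following lemma is the source of the constant $3\sqrt3/2$.

**Lemma 3.** Fix a round, and suppose that every closed key is at most $r$. Then $X_\nu=0$ for every closed position, and $U\le D$.

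*Proof.* The counter $\lambda$ is at most the number of open clock keys. Likewise, $h_j$ is at most the number of open grade keys of $j$.

If $A_\nu\ne0$, then $h_j>l-1$ for every $jl\preceq\nu$, so the grade keys required by $p_\nu$ are open. If also $\lambda>|\nu|$, then $k_{|\nu|+1}$ is open, and hence so is $p_\nu$. Since $X_\nu\ne0$ implies both conditions, the first claim follows.

*Step 1: the number of open clock keys.* Take $m\ge8$, $R\ge4$ and $\tau\ge1$. Suppose that $k_l$ is open in round $n$, where $l>J$. Then some node with $|\nu|\ge l-1$ satisfies $\sum_jc^2_{|\nu|-|j|}\mathsf v_j(n)\le2$.

Since $\sum_kc_k^2\ge\frac12$, some $j\preceq\nu$ with $|j|>|\nu|-J$ has $\mathsf v_j(n)\le4$. Thus $\omega^2(n-\mathsf t_j)\ge\frac18$, and $k_{l-J}$ was already open in round $\mathsf t_j$. Iterating shows that the number $\Lambda$ of open clock keys satisfies
$$\Lambda\le J(1+8\tau)\le9J\tau.\tag{8}$$

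*Step 2: reduction to one path.* If $\lambda=0$, then $U=0$. Otherwise put $n'=\lceil\lambda\rceil-1<\Lambda$. For a node $\nu=l_0\cdots l_{n'-1}$, write $\nu_k$ for its prefix of length $k$. Then
$$U\le\sum_{|\nu|=n'}A_\nu^2\cdot\delta\sum_{k=0}^{n'}a_{\nu_k}.$$
It suffices to bound $\delta\sum_ka_{\nu_k}$ when $A_\nu\ne0$.

All positions on such a path are open. The times $\tau_k=\omega^2\mathsf t_{\nu_k}$ are nondecreasing and lie in $[0,\tau]$. For $k<n'$, let $E_k=\max\{0,\bar e_{\nu_k}(\mathsf t_{\nu_{k+1}})\}$. The schedule gives $l_k\le E_k+4$, and $A_\nu\ne0$ gives $h_{\nu_k}<l_k+1$. Hence
$$a_{\nu_k}\le\frac{2(E_k+6)}{\sqrt3\,m}.$$

*Step 3: summing the scores.* For $J\le k<n'$ and $0\le i<J$, put
$$x_{k,i}=2R^{-2}+\tau_{k+1}-\tau_{k-i},\qquad b_i=\tfrac32\delta H(i+1).$$
We have $1/x_{k,i}\ge2/b_i-x_{k,i}/b_i^2$ and $\frac34\sum_i2c_i^2/b_i=1$. Therefore
$$\frac{E_k}m\le\frac1{3\delta^2H^2}\sum_i\frac{c_i^2\,x_{k,i}}{(i+1)^2}.$$
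Each increment of the sequence $(\tau_k)$ occurs at most $i+1$ times in $\sum_kx_{k,i}$. So this sum is at most $(i+1)(\tau+2\Lambda/R^2)$, and
$$\delta\sum_{J\le k<n'}\frac{E_k}m\le\frac{\tau+2\Lambda/R^2}{3H}.$$
For the at most $J+1$ remaining indices, use $a_{\nu_k}\le2$. With (8), this gives
$$U\le\frac{2\tau}{3\sqrt3H}\Big(1+\frac{18J}{R^2}\Big)+\frac{63\delta J\tau}m+2\delta(J+1).$$
Since $1/H\le1+2\eta$, the right side is at most $D$ when $R$, $m$ and $\tau$ are large. ∎

### B.2 Proofs of Propositions 3–5

**Proof of Proposition 3.** We first bound the derivatives of the ingredients.

*Gates.* Wherever a gate vanishes, so do all its derivatives. Put $\Sigma=\sum_{i'\ge i}\phi(2s_{i'}/B-1)^2$. Its Hessian in the switches is diagonal and bounded. On $\{\Sigma\le1\}$ we have $\|\nabla\Sigma\|\le4\|\phi'\|_\infty/B$.

At most one gate is nonzero. So for large $B$, the vector $\alpha=(\alpha^i_\nu)$ has norm and Lipschitz constant at most $1+\eta$. Its second derivative is bounded by $C$.

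*Other terms.* The maps $Y^f,Y^g$ and their first two derivatives are bounded by $C$. For $j=0,1,2$, the $j$-th derivatives of $\hat\chi_k$ are $O(\omega^{-j})$, and those of $P_\omega$ are $O(\omega^{1-j})$. Hence, for every sample,
$$\|D^j\hat\Xi\|\le C\omega^{2-j},\qquad j=0,1,2.\tag{9}$$
Each $\psi_i$ has gradient at most $C$ and Hessian at most $C/\omega$, and different stages use different blocks. So $\omega\sum_i\psi_i$ has gradient at most $C\omega\sqrt M\le1$ and Hessian at most $C$. The same bounds hold for $\omega\,\mathrm{Wall}$.

These estimates give Assumption 2.

*Assumption 1.* Since $\|(\hat\Xi,Y^g)\|\le4$, we have $\nabla_y^2G\succeq(1-4C_\eta/B)I\succeq I/\Theta$. The vector $\mathbb E(\hat\Xi,Y^g)$ has norm $O(\omega)$. The map $\Pi_B$ is the identity near it, so it equals $y^*(x)$.

Because $q_f+q_g=1$, it follows that $\Phi=\omega\Psi$, where $\Psi=\Psi_0+\mathrm{Wall}$ and
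$$\Psi_0=\sum_i\psi_i+r\sum_{i,\nu}\alpha_\nu^i\Big(\tfrac12\|\vartheta_\nu\|^2-\langle\vartheta_\nu,\theta^i_\nu\rangle\Big)-\sum_i\mathrm{gate}_i\sum_{k\text{ of stage }i}\chi_kP_\omega(k).\tag{10}$$
We have $\Psi(0)\le0$. For large $\tau$ and small $r$,
$$\psi_i\ge-(1+\eta)(D+1)-9B-19\ge1-(1+2\eta)D.$$
The other terms of $\Psi$ total at least $-C$, and $M\ge C$ for small $\omega$. So the gap is at most $\omega M(1+2\eta)D\le\Delta_0$.

*Assumption 3(a).* The derivative of $\mathbb E(\hat\Xi,Y^g)$ is $O(\omega)$. Thus $\kappa=O(\omega)$, and the implicit term of $\widetilde\nabla\Phi$ is $O(\omega)$-Lipschitz in $y$. The term $\nabla_xf$ is 1-Lipschitz in $y$.

*Assumption 3(b).* Up to sign, the noise of $\nabla_yG$ is
$$D\Pi_B(y)\Big(\hat\Xi-\mathbb E\hat\Xi,\ \big(\bar\sigma_g\textstyle\sum_i\alpha^i_\nu\mathsf n^{g,i}_\nu\big)_\nu\Big).$$
By independence and (9), its $L^2$ norm and its modulus in $x$ are at most $(1+\eta)\bar\sigma_g+O(\omega)$. Its modulus in $y$ is at most $C$ and is multiplied by $\kappa=O(\omega)$.

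The noise of $\nabla_xF$ does not depend on $y$. Its $w$-component is $-\bar\sigma_fD\Pi_B(w)(\sum_i\alpha_\nu^i\mathsf n^{f,i}_\nu)_\nu$. For large $B$, the $L^2$ norm and the modulus of this component are at most $(1+2\eta)\bar\sigma_f$. The remaining component is $-\bar\sigma_f\sum_{i,\nu}\langle\bar w_\nu,\mathsf n^{f,i}_\nu\rangle\nabla\alpha^i_\nu$. Its $L^2$ norm and modulus are at most $C\bar\sigma_f/\sqrt d$.

*Assumption 3(c).* The gradient $\nabla_yF$ is deterministic, and $\nabla_y^2G=I$ at $y^*(x)$. The product $\nabla_x\nabla_yG\,v$ involves $\mathsf n^g$ only through inner products with the blocks of $v$. By (9), its noise is $O(\omega+d^{-1/2})=O(\omega)$. ∎

**Proof of Proposition 4.** Suppose that $\|\nabla\Psi(x)\|\le1$. We show that $\|\nabla\Psi(x)\|\ge1-O(r)$. The constant in $O(r)$ is fixed before $r$ is chosen. Terms that vanish as $\omega\to0$ are absorbed into it.

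*Step 1: the walls.* Choose $C_1$ at least 2 larger than a uniform bound on $|\partial_u\Psi_0|$ and $\|\nabla_{\bar w}\Psi_0\|$. Then $\|x_u\|<1/\omega$ and $\|w_\nu\|<4Rr$ for all blocks. The maps $\Pi_{1/\omega}$ and $\Pi_B$ therefore act as the identity, and $\|\vartheta_\nu\|\le4R$. The last two terms of (10) contribute $O(r)$ to the gradient in the positions and switches.

The derivative of $\Psi$ along $o_u$ is $\partial_u\Psi_0+b_uu$, where $0\le b_u\le2C_1\omega$. If $|u|\ge3B$, then $\partial_u\Psi_0$ has the sign of $u$ and magnitude $3-O(r)$, which is impossible. So the vector $(b_uu)_u$ has norm at most $C\omega\sqrt M$, which tends to 0. In particular,
$$|\partial_u\Psi_0|<1.1\quad\text{for every hidden scalar }u.\tag{11}$$

*Step 2: the active stage.* By (3) and (11), every switch satisfies $|s_i|<2$ or $s_i>2B$. Let $i\le M$ be the largest index with $s_{i-1}>2B$. Since $s_M\le2B$, we have $|s_{i'}|<2$ for all $i'\ge i$. Thus $\mathrm{gate}_i=1$. From now on we work in stage $i$.

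Applying (3) to $s_i$ gives $\phi(U-D)<\frac12$, so $U<D+1$. Hence $\partial\psi/\partial U\le-1$. The choice of $T$ also forces $\lambda<T$. Put
$$n=\lfloor\lambda\rfloor,\qquad\bar a=\sum_{|\nu|=n}A_\nu^2a_\nu,\qquad\bar\rho^2=\sum_{|\nu|=n}A_\nu^2\rho_\nu^2.$$
We have $t\in[n,n+1]$. By (4), $\|X\|\le1$ and $\|\partial_tX\|\le\delta$.

*Step 3: the positions.* Put $\pi_\nu=3V_r'(p_\nu-X_\nu)$. The gradient of $\Psi$ along the position directions is $\pi+O(r)$. By (11), $|p_\nu-X_\nu|<r$. Since $u-2r\le\mathrm{thr}(u)\le(u-r)_+$, it follows that
$$X_\nu-3r\le\alpha_\nu\le X_\nu.$$

*Step 4: the guess.* By Lemma 2(c),
$$\nabla_{w_\nu}\Psi=\alpha_\nu(\vartheta_\nu-\theta_\nu)+b'_\nu\vartheta_\nu+O(r).$$
Here $b'_\nu\ge0$ comes from the wall. It vanishes unless $\|\vartheta_\nu\|\ge2R\ge\|\theta_\nu\|$, so the first two terms have a nonnegative inner product.

Next, $\sum_jX_j^2\|\vartheta_j-\theta_j\|^2\ge\bar\rho^2$. Indeed, for $|j|\le n$ we have $c(t-|j|)\ge c_{n-|j|}$, and $A_j^2$ is the total weight of the descendants of $j$ at depth $n$. Therefore
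$$\|\nabla_w\Psi\|\ge\bar\rho-O(r).\tag{12}$$
In particular $\bar\rho^2\le4/3$, so some node of depth $n$ has $e_\nu\ge0$.

*Step 5: the grades.* Let $|\nu|=n$. Changing $h_\nu$ does not change $X$, because $c(t-|j|)=0$ for $|j|>n$. Also $\partial U/\partial h_\nu\ge0$.

If $1\le l\le e_\nu$, then Lemma 2(b), (3) and (11) force $k_{\nu,l}>2r$. Since $e_\nu\le m$, we obtain $h_\nu+1\ge e_\nu$. Averaging over the nodes of depth $n$ gives
$$\bar a\ge\tfrac2{\sqrt3}\big(1-\tfrac34\bar\rho^2\big)\ge0.\tag{13}$$

*Step 6: the clock.* Since $\lambda<n+1$, some clock key $k_l$ with $l\le n+1$ is below $2r$. By Step 4 and Lemma 2(b), its weight $\chi_{k_l}$ is at least $\frac12$. Then (3) gives
$$\partial_{k_l}\Psi_0\le-\frac32+\frac{\partial\lambda}{\partial k_l}\,\phi'(\lambda-n)\,\delta\,\big(\|\pi\|-\bar a\big).$$
By (11), this forces $\|\pi\|>\bar a$.

The positions and $w$ lie in orthogonal blocks. Together with (12), this gives $\|\nabla\Psi\|\ge(\bar a^2+\bar\rho^2)^{1/2}-O(r)$. Finally, by (13),
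$$\bar a^2+\bar\rho^2\ge\tfrac43\big(1-\tfrac34\bar\rho^2\big)^2+\bar\rho^2=1+\tfrac34\big(\bar\rho^2-\tfrac23\big)^2\ge1.$$
Taking $r$ small completes the proof. ∎

**Proof of Proposition 5.** Pad the run to $Mn_0$ rounds, and split it into $M$ periods of $n_0$ rounds. In period $i$, all scalars of earlier stages are open and all scalars of later stages are closed. Stage $i$ follows the schedule of Section B.1. The switch $s_M$ is never open.

*An ideal run.* Draw the $o_u$ independently and uniformly from the sphere, and draw the $\theta^i_\nu$ independently from $N(0,R^2I/d)$. Use untruncated Gaussian noise. Answer queries with the *censored* functions, obtained from (5) by replacing every closed scalar by $0$.

In period $i$, the censored functions depend on the directions only through the open $o_u$. They depend on $\theta$ only through two kinds of observation:

- the vectors $\hat\theta^{i'}_\nu$ with $i'\le i$;
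- the pairs $(q_f\omega\theta_\nu+\bar\sigma_f\mathsf n^f_\nu,\ q_g\omega\theta_\nu+\bar\sigma_g\mathsf n^g_\nu)$ for open positions.

Consider round $n$ of period $i$. Condition on the algorithm's seed, the open directions, and all such observations from earlier rounds. This determines the queries.

The list of observations is deterministic, so $\theta^i_\nu$ has an isotropic Gaussian conditional law. Its precision, divided by $d$, has three parts:

- the prior contributes $R^{-2}$;
- the vectors $\hat\theta^i_\nu$ contribute at most $n_0\omega^2/(R^2\tau)\le R^{-2}$;
- each of the $(n-\mathsf t_\nu)_+$ observed pairs contributes $\omega^2$, in both versions of the noise.

The conditional covariance is therefore at least $\mathsf v_\nu(n)I/d$.

*A good event.* As $d\to\infty$, each of the following statements fails with probability tending to 0, uniformly over algorithms.

1. The vector $\theta$ is admissible, and no noise vector has norm above 2.
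2. Every closed scalar lies in $(-\omega,\omega)$ at every query, and so does $s_M(\hat x)$. Its direction is independent of the point, so its second moment is at most $4/(\omega^2d)$.
3. At every query, $\|\vartheta_\nu-\theta^i_\nu\|^2\ge\mathsf v_\nu(n)-1/m$ for all $\nu$. This follows from Chebyshev's inequality, since a noncentral chi-square variable stochastically dominates the central one.
4. At every query, $|\hat e_\nu-e_\nu|<1$ for all nodes of stage $i$. This is Lemma 2(a), because the sample is drawn after the queries are chosen.

The number of events does not depend on $d$. For large $d$, all of them hold together with probability at least $1-\eta$.

*The ideal run is the real run.* On the good event, items 3 and 4 give $\hat e_\nu<\bar e_\nu(n)+2$. So $\hat\chi_k=0$ near each query for every closed key of stage $i$. The gates of later stages also vanish there.

We now check that moving the closed scalars within $(-\omega,\omega)$ changes neither $F$ nor $G$.

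- A closed key adds nothing to $\lambda$, $h_\nu$ or $W_{\omega,r}$. Its term in $\hat\Xi$ is zero.
- A closed position has $\mathrm{thr}(p_\nu)=0$. Also $X_\nu=0$, by Lemma 3 in stage $i$ and because $\lambda=0$ in later stages. Hence $V_r(p_\nu-X_\nu)=0$.
- A closed switch does not affect the gates or $W_{1,B}$. The factor $\phi(U-D)$ vanishes, by Lemma 3 in stage $i$ and because $U=0$ in later stages.

Thus the true and censored functions agree near every query. By induction on the round, the real and ideal runs coincide on the good event. That event includes both the admissibility of $\theta$ and $|s_M(\hat x)|<\omega$. Averaging over $(o,\theta)$ gives a fixed admissible instance with the claimed property. ∎

### B.3 Main Proof of Theorem 2

Put $b=\sigma_g/\ell_g$. In the shared version, let $\sigma_*=\sigma_f+L'\sigma_g/\mu$. In the independent version, let $\sigma_*=(\sigma_f^2+L'^2\sigma_g^2/\mu^2)^{1/2}$. By proportionality, $\sigma_*^2/b$ equals $\Gamma$ in the first case and $\Gamma_{\rm ind}$ in the second.

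Take $\bar\sigma_f=\sigma_f/\sigma_*$ and $\bar\sigma_g=L'\sigma_g/(\mu\sigma_*)$. Put
$$b'=\frac{\sigma_*}{\Theta^2L'},\qquad a=\frac{b\sigma_*}{\Theta^3},\qquad\Delta_0=\frac\Delta a,\qquad\omega=\frac{b\sqrt\epsilon}{(1-\eta)a}.$$
Consider the rescaled functions $aF(x/b,y/b')$ and $\Theta\mu b'^2G(x/b,y/b')$.

By Proposition 3, they have gap at most $\Delta$, strong convexity $\mu$, and sensitivity $\Theta a/(bb')=L'$. Their types are at most $(\sigma_f,\sigma_f/b)=(\sigma_f,\ell_f)$ and $(\sigma_g,\sigma_g/b)=(\sigma_g,\ell_g)$. Their regularity bound $L_0$ does not depend on $\epsilon$, and Assumption 3(c) holds once $\epsilon$ is small.

Hypergradients are multiplied by $a/b$. By Propositions 4 and 5, any algorithm with at most $Mn_0$ samples has $\|\nabla\Phi(\hat x)\|^2>\epsilon$ with probability at least $1-\eta$ on one of these problems. As $\epsilon\to0$,
$$Mn_0\sim\frac{\Delta_0\tau}{(1+2\eta)D\omega^3}=\frac{(1-\eta)^3}{(1+2\eta)(1+5\eta)\Theta^6}\cdot\frac{3\sqrt3}2\cdot\frac{\Delta\sigma_*^2}{b\,\epsilon^{1.5}}.$$
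The first factor tends to 1 as $\eta\to0$. Running the construction with a sufficiently smaller value of $\eta$ proves the theorem. ∎

### B.4 Proof of Corollary 1

The problem class grows with $L$ and with $\sigma_0$, so the two outer limits exist. Theorem 1 gives the upper bound, because $C(\mu,L)\sqrt{\sigma_0}\to0$ for each fixed $L$.

For the lower bound, apply Theorem 2 with accuracy $\epsilon/(1-\eta)$. For $L\ge L_0$, $\sigma_0>0$ and small $\epsilon$, every algorithm with at most $(1-\eta)^{2.5}\frac{3\sqrt3}2\Delta\Gamma\epsilon^{-1.5}$ samples has $\mathbb E\|\nabla\Phi(\hat x)\|^2>\epsilon$ on some problem in the class. Letting $\eta\to0$ completes the proof. ∎
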